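# Exact Regeneration for Markov Decision Processes under Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controlled Markov chain on a continuous state space can be stopped so that the stopped state has one fixed distribution, whatever an adaptive adversary does. Such a rule would replace the recurrent state used for approachability in stochastic games, whose absence leaves a permanent error in the guarantee of Misra, Wisniewski and Bujorianu. We show that their drift and smallness condition, with a common minorization, yields such a rule with geometric tails, although the condition concerns only stationary policies and $m$-step transitions. Under the usual one-step minorization, we also construct a rule that never observes the adversary's actions. This second result fails for two-step minorizations and for infinitely many actions. Updating the scalarization at these stopping times removes the permanent error and gives Blackwell's rate $t^{-1/2}$.

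## 1. Introduction

A controller with several long-run objectives must decide when to revise the weights it gives them. Shimkin and Shwartz (1993) and Mannor and Shimkin (2004) revise them at the visits to a recurrent state, so that each excursion is one stage of the game of Blackwell (1956). Kamal (2010) and Kalathil et al. (2017) use stochastic approximation instead, on finite state spaces. For Borel state spaces, Misra et al. (2025) wait $L_{\min}$ steps and then cut at the next visit to a small set $C$. Their bound on the distance to the Target set contains a term $H_C/L_{\min}$, where $H_C$ is the oscillation on $C$ of the relative value functions. Example 9 shows that this error really occurs.

For an uncontrolled chain, the classical substitute for a recurrent state is the splitting of Athreya and Ney (1978) and Nummelin (1978). If $P^m(x,\cdot)\ge\delta\nu$, one runs $m$ steps and accepts the result with probability $\delta\,d\nu/dP^m(x,\cdot)$ (Mykland et al., 1995). This extends to controlled chains when $m=1$ and the actions are observed; see, for example, Arapostathis and Borkar (2019, Sec. 2.4). Otherwise the acceptance probability is unavailable. For $m>1$ it depends on what the adversary would have done on paths that did not occur, and for $m=1$ it depends on the hidden action. To our knowledge, neither case has been treated.

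Two other lines of work are close to ours. The filling scheme of Rost (1971) and adaptive greedy rejection sampling (Flamich and Theis, 2023) keep track of the part of a target law that is still owed, for known proposals. Beigi et al. (2014) extract nearly fair bits from secretly chosen dice, using processes that are martingales for every die. Section 4 uses both ideas.

*Contributions*: Firstly, we construct an exact regeneration time against every history-dependent adversary with observed actions, for any $m$ (Theorem 5). Secondly, for $m=1$ we construct one from the states alone, with no continuity assumption (Theorem 6). Thirdly, we use these times to remove $H_C/L_{\min}$, dispense with the assumption on relative value functions, and obtain a rate (Theorem 8). Lastly, we show by examples where regeneration becomes impossible. Unlike the algorithm of Misra et al., our rules require knowledge of the transition kernel.

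## 2. Problem formulation

*Notation*: $I$ is the identity kernel, $\mu(f):=\int f\,d\mu$ and $\mathbb E[Z;\mathcal E]:=\mathbb E[Z\mathbf 1_{\mathcal E}]$. The greatest measure below finitely many measures $\mu_u$ is $\bigwedge_u\mu_u$; its density is the minimum of their densities. Densities and Lebesgue decompositions of kernels are chosen jointly measurable in all arguments, which is possible by Doob's theorem. $D(a,T)$ is the Euclidean distance to $T$, $\Pi_T$ is the projection, and $T^\varepsilon:=\{a:D(a,T)\le\varepsilon\}$.

Let $X$ be a standard Borel space and let $U^1,U^2$ be finite. At time $t$ the players see $x_t$ and simultaneously choose $u^1_t,u^2_t$. The reward vector is $\mathbf r_t=\mathbf R(x_t,u^1_t,u^2_t)$, and $x_{t+1}\sim P(\cdot\mid x_t,u^1_t,u^2_t)$. Player 1 uses a measurable family of stationary policies $\pi_\theta$, $\theta\in\Theta$, such as a Boltzmann class. We write
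$$P^\theta_u(x,\cdot):=\sum_{u^1}\pi_\theta(u^1\mid x)\,P(\cdot\mid x,u^1,u),\qquad u\in U^2 .$$
The history $\mathcal F_t$ contains everything that precedes the actions at time $t$, including all coins tossed so far. A *policy* of Player 2 depends on $x_t$ only, and a *strategy* may depend on all of $\mathcal F_t$.

A *rule* is a randomized stopping time $\tau\ge1$. It is *informed* if it uses the states and the past actions of Player 2, and *blind* if it uses only the states.

**Definition 1.** Let Player 1 use $\pi_\theta$. A rule is a *regeneration rule with law $\mu$* if, for every initial state and every strategy of Player 2, $\tau$ is almost surely finite and $x_\tau\sim\mu$. It is *geometric* if
$$\mathbb P(\tau>t)\le MV(x_0)\rho^t,$$
where $V$ is the Lyapunov function below, and $M<\infty$ and $\rho<1$ do not depend on $x_0$, $\theta$ or the strategy.

Restarting such a rule repeatedly marks states of the trajectory that are i.i.d. with law $\mu$. As in the classical splitting with $m>1$, a marked state may depend on the cycle that leads to it.

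## 3. Can a recurrent state be manufactured?

We use the condition of Misra et al., read with the same $m,\delta,\nu$ for all policies. Example 10 shows that $\nu$ cannot be allowed to vary.

**Assumption 2 (Drift and smallness).** There are a Borel set $C$, a Borel function $V:X\to[1,\infty)$ bounded on $C$, a probability measure $\nu$, and constants $\beta\in(0,1)$, $b<\infty$, $m\ge1$, $\delta>0$ with the following property. For every $\theta$ and every policy of Player 2, the induced kernel $Q$ satisfies
$$QV\le(1-\beta)V+b\mathbf 1_C,\qquad Q^m(x,\cdot)\ge\delta\nu\quad(x\in C).$$

The drift inequality holds for each action of Player 2, and hence under every strategy. Let $\sigma_t:=\min\{j\ge0:x_{t+j}\in C\}$. As in the proof of the cycle-length lemma of Misra et al., iteration and the supermartingale inequality give
$$\mathbb E[V(x_{t+n})\mid\mathcal F_t]\le(1-\beta)^nV(x_t)+b/\beta,\qquad \mathbb E[(1-\beta)^{-\sigma_t}\mid\mathcal F_t]\le V(x_t).\tag{1}$$

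Our rules consist of *trials*. The first starts at the first time $t\ge1$ with $x_t\in C$. At the end of a trial the rule either stops or waits for the next visit to $C$, where a new trial starts.

**Lemma 3 (Cycle lengths).** *Let Assumption 2 hold, and let $M_0<\infty$ and $\rho_0<1$. Suppose that the length $\ell$ of each trial satisfies $\mathbb P(\ell\ge n)\le M_0\rho_0^n$ given the history at its start, and that the number $N$ of trials satisfies $\mathbb P(N>n)\le M_0\rho_0^n$. Then $\tau$ has the tail bound of Definition 1.*

*Proof.* Choose $z>1$ with $z^2(1-\beta)\le1$ and $z^2\rho_0<1$. Let $s_j$ be the start of trial $j$, inserting trials of length zero after $\tau$. By (1) and Cauchy–Schwarz, the conditional mean of $z^{s_{j+1}-s_j}$ at the start of trial $j$ is at most
$$M_1:=\sum_{n\ge0}z^{n+1}(M_0\rho_0^n)^{1/2}\big(\sup_CV+b/\beta\big)^{1/2}<\infty .$$
Also $\mathbb Ez^{s_1}\le z(V(x_0)+b/\beta)$. Therefore
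$$\mathbb P(\tau>t)\le\mathbb P(N>n)+\mathbb P(s_{n+1}>t)\le M_0\rho_0^n+z^{1-t}(V(x_0)+b/\beta)M_1^n .$$
Take $n=\lfloor\epsilon t\rfloor$ with $\epsilon>0$ such that $M_1^\epsilon<z$. ∎

Fix $\theta$ and write $P_u:=P^\theta_u$, $\gamma:=m/(m+1)$ and $c:=(1-\gamma)\gamma^m\delta$. The next lemma solves a Bellman equation whose unknown is a kernel. Its solution is a part of the discounted occupation measure that Player 2 cannot remove.

**Lemma 4 (Unavoidable mass).** *Under Assumption 2 there is a substochastic kernel $K$ with*
$$K=(1-\gamma)I+\gamma\bigwedge_uP_uK,\qquad K(x,\cdot)\ge c\nu\quad(x\in C).\tag{2}$$

*Proof.* Firstly, we construct $K$. Fix an action $u_0$ and set
$$K_0:=(1-\gamma)\sum_{t\ge0}\gamma^tP_{u_0}^t,\qquad K_{n+1}:=(1-\gamma)I+\gamma\bigwedge_uP_uK_n .$$
Since $K_1\le K_0$ and the recursion is monotone, $K_n$ decreases to a kernel $K$. For each $x$, both $K_n(x,\cdot)$ and $P_uK_n(x,\cdot)$ converge in total variation. Hence $K$ solves the equation in (2).

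Secondly, we let Player 2 try to avoid a single Borel set $A$. Put
$$W^A_0:=K_0(\cdot,A),\qquad W^A_{n+1}:=(1-\gamma)\mathbf 1_A+\gamma\min_uP_uW^A_n .$$
This is value iteration for a discounted problem. The sequence decreases to $(1-\gamma)\sum_t\gamma^tQ^t(\cdot,A)$, where $Q$ is the kernel of a policy attaining the minimum at the fixed point. Assumption 2 applies to this policy, so $W_n^A\ge c\nu(A)$ on $C$. By induction, $K_n(\cdot,A)\le W_n^A\le K_0(\cdot,A)$.

Lastly, we show that the two recursions agree on fine partitions. Let $\mathcal A_j$ be successively finer finite partitions generating the Borel sets, and let
$$e_{n,j}(x):=\sum_{A\in\mathcal A_j}\big(W_n^A(x)-K_n(x,A)\big)\in[0,1].$$
We claim that $e_{n,j}\to0$ pointwise as $j\to\infty$. This is clear for $n=0$. With $\mu_u:=P_uK_n(x,\cdot)$,
$$e_{n+1,j}(x)\le\sum_uP_ue_{n,j}(x)+\Big[\sum_{A\in\mathcal A_j}\min_u\mu_u(A)-\Big(\bigwedge_u\mu_u\Big)(X)\Big].$$
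The first term tends to zero by induction and dominated convergence. Let $\bar\mu:=\sum_u\mu_u$. By martingale convergence, the step functions equal to $\mu_u(A)/\bar\mu(A)$ on $A\in\mathcal A_j$ tend to $d\mu_u/d\bar\mu$ in $L^1(\bar\mu)$. So the bracket also tends to zero, which proves the claim.

If $x\in C$ and $B$ is a union of cells of $\mathcal A_i$, then $c\nu(B)\le K_n(x,B)+e_{n,j}(x)$ for all $j\ge i$. Let $j\to\infty$, then $n\to\infty$, and apply the monotone class theorem. ∎

**Theorem 5 (Observed actions).** *Under Assumption 2 there is, for every $\theta$, an informed geometric regeneration rule with law $\nu$. Its constants depend only on $m,\delta,\beta,b$ and $\sup_CV$.*

*Proof.* Define the $[0,1]$-valued densities
$$w_*(x,y):=\frac{c\,d\nu}{dK(x,\cdot)}(y)\quad(x\in C),\qquad w_u(x,y):=\frac{d\big(\bigwedge_{u'}P_{u'}K\big)(x,\cdot)}{d(P_uK)(x,\cdot)}(y).$$
Consider a trial starting at time $s$. At each $t\ge s$, once $x_t$ is seen, a fresh coin ends the trial with probability $1-\gamma$. If the trial ends at $t$, the rule stops with probability $F_t(x_t)$, where
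$$F_t(y):=w_*(x_s,y)\prod_{i=s}^{t-1}w_{u_i^2}(x_i,y).$$
Thus every factor is evaluated at the final state of the trial.

Fix a Borel set $A$ and let $Z_t:=\int_AF_t(y)K(x_t,dy)\in[0,1]$. By (2), for every action $u$,
$$Z_t=(1-\gamma)F_t(x_t)\mathbf 1_A(x_t)+\gamma\int P_u(x_t,dx')\int_AF_t(y)w_u(x_t,y)K(x',dy).$$
The first term is the conditional probability of stopping in $A$ at time $t$. The double integral is the conditional mean of $Z_{t+1}$, given that the trial continues and Player 2 plays $u$. Iterating, under any strategy and given the history at the start of the trial,
$$c\nu(A)=Z_s=\mathbb P(\text{the trial stops in }A\text{ before time }s+n)+\mathbb E[Z_{s+n};\ell\ge n].$$
The last term is at most $\gamma^n$. Hence each trial stops in $A$ with conditional probability exactly $c\nu(A)$. It follows that $\mathbb P(N>n)=(1-c)^n$ and $x_\tau\sim\nu$, and Lemma 3 applies. ∎

## 4. What if the disturbance is not observed?

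Let $x_{t+1}$ be Gaussian with unit variance and a hidden mean $u_t\in\{0,1\}$. A fixed acceptance function gives different laws under the two constant actions, so ordinary rejection sampling fails. Exact regeneration is nevertheless possible.

**Theorem 6 (Hidden actions).** *Let Assumption 2 hold with $m=1$ and $\nu(C)>0$. For every $\varepsilon>0$ there are a Borel set $X'$ with $\nu(X')>1-\varepsilon$ and a blind geometric regeneration rule with law $\nu(\cdot\mid X')$. Neither depends on $\theta$.*

*Proof.* The rule stores the law that it still owes, and corrects it with an unbiased estimate of the mass just delivered. It accepts more often where it owes too much, and slows down when the stored law strays too far. We may assume $\varepsilon<1$.

In this proof $u$ ranges over $U:=U^1\times U^2$, and $P_q:=\sum_uq_uP(\cdot\mid\cdot,u)$ for $q\in\mathbb R^U$. Given $\mathcal F_t$, the next state has law $P_q(x_t,\cdot)$ for an unknown probability vector $q$. This law is at least $\delta\nu$ when $x_t\in C$.

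**Firstly, we estimate the kernel from one transition.** Let $\bar P:=\sum_uP(\cdot\mid\cdot,u)$. Let $\varphi(x,\cdot)\in[0,1]^U$ be the vector of densities of the measures $P(\cdot\mid x,u)$ with respect to $\bar P(x,\cdot)$, and put
$$\Sigma(x):=\int\varphi\varphi^\top(x,y)\,\bar P(x,dy).$$
For $\bar P(x,\cdot)$-almost every $y$, the vector $\varphi(x,y)$ lies in the range of $\Sigma(x)$. We set it to zero elsewhere. With $\Sigma^+$ the pseudoinverse, define
$$\hat q(x,x'):=\Sigma(x)^+\varphi(x,x').$$
This is the least-squares estimator familiar from linear bandits (Dani et al., 2007). If $x'\sim P_q(x,\cdot)$, then $\mathbb E\hat q=\Sigma^+\Sigma q$, and so
$$\mathbb E\langle\hat q,\varphi(x,y)\rangle=\langle q,\varphi(x,y)\rangle\quad\text{for every }y.\tag{3}$$

Choose $M\ge1$ so large that
$$C_1:=\Big\{x\in C:\sum_{u,u'}|\Sigma^+_{uu'}(x)|\le M\Big\}\quad\text{satisfies}\quad |U|/M\le\varepsilon\,\nu(C_1)/4 .$$
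Then $\|\hat q(x,x')\|_1\le M$ for $x\in C_1$.

**Secondly, we choose the target law.** Let $\bar p(x,\cdot)$ be the density of the part of $\bar P(x,\cdot)$ that is absolutely continuous with respect to $\nu$. Obtain $S\subset X\times X$ by deleting, for each $x$, a $\nu$-null carrier of the singular part and the set where $\bar p>M$. Put $p_u:=\mathbf 1_S\,\bar p\,\varphi_u\le M$ and $p_q:=\sum_uq_up_u$. Then
$$\mathbf 1_S(x,y)P_q(x,dy)=p_q(x,y)\,\nu(dy),\qquad \nu\{y:(x,y)\notin S\}\le\varepsilon\,\nu(C_1)/4 .$$
By Fubini's theorem and Markov's inequality, the set
$$X_1:=\big\{y:\nu\{x:(x,y)\notin S\}\le\nu(C_1)/2\big\}$$
has $\nu(X_1)\ge1-\varepsilon/2$.

Let $\eta>0$ be sufficiently small in terms of $M$, $\delta$ and $\nu(C_1)$, and let $f:=(\mathbf 1_S,(p_u)_u)$. Since $L^1(\nu)$ is separable, $X_1$ splits into countably many Borel cells such that any two points $y,y'$ of one cell satisfy
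$$\int\|f(x,y)-f(x,y')\|_\infty\,\nu(dx)\le\eta^3 .$$
Let $X'$ be a finite union of cells of positive measure with $\nu(X')>1-\varepsilon$. The rule first draws one of these cells with probability proportional to its measure. It therefore suffices to regenerate with law $\mu:=\nu(\cdot\mid B)$ for a single cell $B$.

Fix $y_0\in B$. Call $(x,y)\in X\times B$ *bad* if $\|f(x,y)-f(x,y_0)\|_\infty>\eta$, and *good* otherwise. Then
$$\nu\{x:(x,y)\text{ is bad}\}\le\eta^2\quad\text{for every }y\in B.\tag{4}$$
Hence the set
$$C_2:=\big\{x\in C_1:(x,y_0)\in S,\ \ \mu\{y:(x,y)\text{ is bad}\}\le\eta\big\}$$
has $\nu(C_2)\ge\nu(C_1)/2-\eta$. For $x\in C_2$, every good pair $(x,y)$ belongs to $S$. So whenever the current state is $x\in C_2$,
$$p_q(x,y)\ge\delta\ \text{ for almost every good }y,\qquad p_q(x,y_0)\ge\delta-\eta\ge\delta/2.\tag{5}$$

**Thirdly, we define a trial.** The rule stores a number $\bar g\in[\frac14,\frac12)$ and a function $g$ on $B$ with $\mu(g)=0$ and $|g|\le\bar g$. The law that it owes is $(1+g)\mu$. Initially $g=0$ and $\bar g=\frac14$. Put
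$$d:=\tfrac12-\bar g,\qquad\kappa_0:=\eta\,\nu(B),\qquad\kappa:=\kappa_0d,\qquad\Lambda:=14M^2 .$$
A trial starting at $s$ lasts three steps and observes $(x,x',x''):=(x_{s+1},x_{s+2},x_{s+3})$. It can stop only on the event
$$\mathcal E:=\{x\in C_1,\ (x,x')\in S,\ x'\in C_2\}.$$

*First update.* If $x\notin C_1$, let $g':=g$. Otherwise let $\chi(z,y)$ be the indicator that $(x,z)\in S$, $z\in C_2$ and $(z,y)$ is bad. Set
$$\Gamma(y):=g(y)\Big[\chi(x',y)-\int\chi(z,y)\,P_{\hat q(x,x')}(x,dz)\Big],\qquad g':=g-\Lambda\kappa\big(\Gamma-\mu(\Gamma)\big).$$
This shrinks $g$ in advance at the points that the next step cannot serve.

*Second update.* Off $\mathcal E$, let $g'':=g'$ and $\xi:=0$. On $\mathcal E$, stop at time $s+3$ with probability $a(x'')$, where
$$a(y):=\eta\,d\,(1+2g(y))\ \text{ if }y\in B\text{ and }(x',y)\text{ is good},\qquad a(y):=0\ \text{ otherwise}.$$
Note that $0\le a\le\frac12$. If the rule does not stop, let $\hat q:=\hat q(x',x'')$ and
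$$Z(y):=\frac{\nu(B)\,a(y)\,p_{\hat q}(x',y)}{1-a(x'')},\qquad\xi:=\frac{p_{\hat q}(x',y_0)}{1-a(x'')},\qquad g'':=g'-Z+(1+g')\mu(Z).$$
In all cases $\mu(g'')=0$ and $|\xi|\le2M^2$.

These updates preserve the law that is owed. By (3), $\mathbb E[g'\mid\mathcal F_{s+1}]=g$. On $\mathcal E$ and given $\mathcal F_{s+2}$, the mass delivered by stopping has $\mu$-density $\psi:=\nu(B)\,a\,p_q(x',\cdot)$. By (3) again, $\mathbb E[Z;\text{no stop}]=\psi$, so that
$$\mathbb E[1+g'';\text{no stop}]=(1+g')(1-\mu(\psi))-\psi+(1+g')\mu(\psi)=1+g'-\psi .$$
Consequently, given $\mathcal F_s$ and for every Borel $A\subset B$,
$$\int_A(1+g)\,d\mu=\mathbb P(\text{the trial stops in }A)+\mathbb E\Big[\int_A(1+g'')\,d\mu;\ \text{no stop}\Big].\tag{6}$$

**Fourthly, we bound $g''$.** The constants in $O(\cdot)$ depend only on $M$. By (4), the integral in $\Gamma$ is at most $M^2\eta^2$ in absolute value. By the definition of $C_2$, $\mu(\chi(x',\cdot))\le\eta$. So for $x\in C_1$,
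$$g'=g-\Lambda\kappa\,\chi(x',\cdot)\,g+O(\kappa\eta).$$
On $\mathcal E$ we have $Z=\kappa\xi(1+2g)+O(\kappa\eta)$ at good points and $Z=0$ at bad points. Thus $\mu(Z)=\kappa\xi+O(\kappa\eta)$. Using $\kappa\le\eta$,
$$g''(y)=\begin{cases}(1-\Lambda\kappa)g(y)+\kappa\xi(1+g(y))+O(\kappa\eta)&\text{on }\mathcal E\text{, if }(x',y)\text{ is bad},\\[2pt](1-\kappa\xi)g(y)+O(\kappa\eta)&\text{otherwise.}\end{cases}$$
Since $\bar g\ge\frac14$, the main term of the first case is bounded in absolute value by
$$(1-14M^2\kappa)\bar g+3M^2\kappa\le(1-2M^2\kappa)\bar g\le(1-\kappa\xi)\bar g .$$
Hence there is $c_1$, depending only on $M$, such that
$$|g''|\le\bar g'':=\max\big\{\tfrac14,\ (1-\kappa\xi)\bar g+c_1\kappa\eta\big\}.$$
The next trial uses $(g'',\bar g'')$. Its slack is
$$d''=\min\big\{\tfrac14,\ d(1+\kappa_0\omega)\big\},\qquad\omega:=\bar g\xi-c_1\eta .$$
For small $\eta$ we have $|\kappa_0\omega|\le\frac12$. So $d''\ge d/2>0$, and the rule is well defined.

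**Lastly, we bound the number of trials.** All expectations are given $\mathcal F_s$. Two applications of the minorization give
$$\mathbb P(\mathcal E)\ge\delta\nu(C_1)\cdot\delta\big(\nu(C_2)-\nu(C_1)/4\big)\ge\delta^2\nu(C_1)^2/8 .$$
Put $c_2:=\delta^3\nu(C_1)^2/16$, which does not depend on $\eta$. By (3) and (5),
$$\mathbb E[\xi;\text{no stop}]=\mathbb E[p_q(x',y_0);\mathcal E]\ge c_2,\qquad\mathbb P(\text{stop})\ge\mathbb P(\mathcal E)\,\kappa\delta(1-2\eta)\ge c_2\kappa .$$
Let $c_3:=\kappa_0c_2/8$ and $\Psi:=16/c_3+1/d$.

If $d\le\frac18$, then $d''=d(1+\kappa_0\omega)$. Since $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le\frac12$,
$$\mathbb E[1/d'';\text{no stop}]\le\frac{1-\kappa_0\big(c_2/4-O(\eta)\big)}{d}\le\frac{1-c_3}{d}.$$
If $d>\frac18$, then $1/d''\le16$ and $\mathbb P(\text{stop})\ge c_3$, so $\mathbb E[\Psi'';\text{no stop}]\le16/c_3$. In both cases, using $d\le\frac14$,
$$\mathbb E[\Psi'';\text{no stop}]\le\Psi-c_3/d\le(1-c_3^2/5)\Psi .$$
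As $\Psi$ never falls below its initial value, $\mathbb P(N>n)\le(1-c_3^2/5)^n$. Iterating (6) from $g=0$ now gives $x_\tau\sim\mu$, and Lemma 3 gives the tail bound. ∎

## 5. Algorithm

We return to approachability. Let $\mathbf R$ be Borel with $\|\mathbf R\|\le R_{\max}$, and let $T$ be a closed convex set meeting the ball of radius $R_{\max}$. Let $\lambda_s$ be the unit vector from $s$ towards $\Pi_T(s)$, with $\lambda_s:=0$ for $s\in T$. Following Misra et al., define
$$v(\theta,\lambda):=\inf_x\,\inf_{\text{policies of Player 2}}\,\liminf_{t\to\infty}\langle\lambda,\mathbb E^x\bar{\mathbf r}_t\rangle,\qquad v^\star(\lambda):=\sup_\theta v(\theta,\lambda),$$
where $\bar{\mathbf r}_t$ is the average of the first $t$ rewards. We assume their form of Blackwell's condition,
$$\langle\lambda_s,\Pi_T(s)\rangle\le v^\star(\lambda_s)+\varepsilon_{\mathrm{approx}}\qquad(s\notin T).\tag{7}$$

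A policy must be chosen independently of the state at which it starts, so we choose it one cycle ahead. We handle this delay by separating odd and even cycles, as in Weinberger and Ordentlich (2002).

**Algorithm 1.** *Input:* a rule from Theorem 5 or 6, and a measurable actor with accuracy $\Delta\ge0$. Set $\tau_0:=0$ and choose $\theta_1,\theta_2$ arbitrarily. For $n=1,2,\dots$:

1. Restart the rule at $\tau_{n-1}$, and play $\pi_{\theta_n}$ until the rule stops at time $\tau_n$.
2. Let $s_{n+2}$ be the average reward per step over the cycles $n,n-2,n-4,\dots$, and let $\lambda_{n+2}:=\lambda_{s_{n+2}}$.
3. Obtain $\theta_{n+2}$ with $v(\theta_{n+2},\lambda_{n+2})\ge v^\star(\lambda_{n+2})-\Delta$.

## 6. Convergence analysis

Let $\mu$ be the law of the rule. It is at most a constant multiple of $\nu$, and $\delta\nu(V)\le\sup_CV+b/\beta$ by (1). Hence $\mu(V)<\infty$, and a cycle started from $\mu$ has bounded moments of every order. We first show that such a cycle loses nothing at its endpoints.

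**Lemma 7 (Value of a cycle).** *Let $x_0\sim\mu$ and let Player 1 use $\pi_\theta$. For every unit vector $\lambda$ and every strategy of Player 2,*
$$\mathbb E\sum_{t<\tau}\big(\langle\lambda,\mathbf r_t\rangle-v(\theta,\lambda)\big)\ge0 .$$

*Proof.* Write $P_u:=P_u^\theta$, and let $r_u(x)$ be the mean of $\langle\lambda,\mathbf R(x,u^1,u)\rangle$ under $\pi_\theta$. For $\alpha\in(0,1)$, let $J$ be the bounded solution of $J=\min_u(r_u+\alpha P_uJ)$, and let $Q$ be the kernel of a minimizing policy. Since $|J|\le R_{\max}/(1-\alpha)$, we have $|J-QJ|\le2R_{\max}$.

Put $h:=J-\mu(J)$. Running the rule from $x$ against the minimizing policy, optional stopping gives
$$|h(x)|\le2R_{\max}\mathbb E^x\tau=O(V(x)),$$
uniformly in $\alpha$. With $g:=(1-\alpha)\mu(J)$,
$$r_u+P_uh-h-g=(r_u+\alpha P_uJ-J)+(1-\alpha)P_uh .$$
The first term on the right is nonnegative, and it vanishes under the minimizing policy. The second is $O((1-\alpha)V)$. Averaging over time under that policy and using (1) gives $v(\theta,\lambda)\le g+O(1-\alpha)$. Thus, for every $u$,
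$$r_u+P_uh-h\ge v(\theta,\lambda)-O((1-\alpha)V).$$

Sum this over $t<\tau$ under an arbitrary strategy. The bounded function $h$ telescopes, and $\mathbb Eh(x_\tau)=\mathbb Eh(x_0)$ because both states have law $\mu$. The drift inequality gives $\beta\,\mathbb E\sum_{t<\tau}V(x_t)\le\mu(V)+b\,\mathbb E\tau<\infty$. Let $\alpha\to1$. ∎

**Theorem 8 (Approachability without the return-set error).** *Let Assumption 2 and (7) hold, and let $\varepsilon:=\varepsilon_{\mathrm{approx}}+\Delta$. If the blind rule is used, assume also $m=1$ and $\nu(C)>0$. For every $x_0$ there is $M<\infty$ such that, under Algorithm 1 and every strategy of Player 2,*
$$\mathbb E\,D(\bar{\mathbf r}_t,T^\varepsilon)\le M/\sqrt t\quad(t\ge1),\qquad D(\bar{\mathbf r}_t,T^\varepsilon)\to0\ \text{ almost surely.}$$

*Proof.* Let $L_n$ and $G_n$ be the length and total reward of cycle $n$. Put $p_n:=\Pi_{T^\varepsilon}(s_n)$, so that $\|p_n\|\le3R_{\max}$, and
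$$D_n:=(L_n+L_{n-2}+\cdots)\,D(s_{n+2},T^\varepsilon),\qquad D_0=D_{-1}:=0 .$$

Firstly, for $n\ge3$ we have $D_n\le\|G_n-L_np_n-D_{n-2}\lambda_n\|$. Hence
$$D_n^2\le D_{n-2}^2-2D_{n-2}\langle\lambda_n,G_n-L_np_n\rangle+16R_{\max}^2L_n^2 .$$
If $D_{n-2}>0$, then (7) gives $\langle\lambda_n,p_n\rangle=\langle\lambda_n,\Pi_T(s_n)\rangle-\varepsilon\le v(\theta_n,\lambda_n)$. Given $\mathcal F_{\tau_{n-2}}$, the quantities $\theta_n,\lambda_n,p_n$ are fixed, while $x_{\tau_{n-1}}$ has law $\mu$. Lemma 7 therefore yields
$$\mathbb E[D_n^2\mid\mathcal F_{\tau_{n-2}}]\le D_{n-2}^2+M_1$$
for a constant $M_1$, which we also take to bound $\mathbb ED_1^2$ and $\mathbb ED_2^2$.

Secondly, along each parity, $D_n^2+M_1(t-n)$ is a nonnegative supermartingale for $1\le n\le t$. So $\mathbb P(\max_{n\le t}D_n\ge z)\le2M_1t/z^2$, and $\mathbb E\max_{n\le t}D_n=O(\sqrt t)$. Also
$$\mathbb E\max_{n\le t+1}L_n\le\Big(\sum_{n\le t+1}\mathbb EL_n^2\Big)^{1/2}=O(\sqrt t).$$

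Lastly, if $\tau_n\le t<\tau_{n+1}$, then $n\le t$, and convexity gives
$$t\,D(\bar{\mathbf r}_t,T^\varepsilon)\le D_n+D_{n-1}+2R_{\max}L_{n+1}.$$
This proves the rate. The expected distances are summable along $t=j^4$, and $\bar{\mathbf r}_t$ moves by $O(1/j)$ between consecutive such times. Almost sure convergence follows. ∎

## 7. Examples

In all examples $C=X$ and $V\equiv1$, so the drift condition holds. In Examples 10–12, Player 1 has a single action.

**Example 9 (Cutting at a return set leaves a bias).** Let $X=U^1=\{\pm1\}$ and $x_{t+1}=u^1_t$, with no disturbance. Let $\mathbf R=(u^1,u^1x)$ and $T=\{0\}\times[\frac14,\infty)$. The policy class consists of the state-independent policies with mean action in $[-\frac12,\frac12]$. Then $m=1$ and $\varepsilon_{\mathrm{approx}}=0$, so Algorithm 1 with $\Delta=0$ approaches $T$.

Now use the cut of Misra et al., $\tau_n=nL$ with $L=L_{\min}$, together with the exact direction and an exact actor. Let $S_n$ be the first coordinate of the total reward at $\tau_n$. Cycle $n+1$ uses the mean action $\sigma_{n+1}/2$, where $\sigma_{n+1}:=-\operatorname{sign}S_n$ and $\operatorname{sign}0:=1$. We have
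$$|S_n|-|S_{n-1}|\le-\sigma_n(S_n-S_{n-1})+2L\,\mathbf 1\{\sigma_{n+1}\ne\sigma_n\}.$$
The first term on the right has mean $-L/2$. So the expected number of sign changes in $n$ cycles is at least $n/4$.

Given the earlier history, $\sigma_{n+1}$ is a nonincreasing function of $x_{\tau_n}$, whose mean is $\sigma_n/2$. Hence the second reward at time $\tau_n$ has mean
$$\tfrac12\mathbb E[\sigma_{n+1}x_{\tau_n}]\le\tfrac14\mathbb E[\sigma_{n+1}\sigma_n]=\tfrac14-\tfrac12\mathbb P(\sigma_{n+1}\ne\sigma_n).$$
Between cuts its mean is $\frac14$. Therefore $\liminf_t\mathbb E\,D(\bar{\mathbf r}_t,T)\ge1/(8L_{\min})$.

**Example 10 (A policy-dependent $\nu$ is not enough).** Let $X=U^2=\{1,2,3\}$, and let action $u$ lead to a uniform point of $X\setminus\{u\}$. Under any policy, any two states have a common successor. The chain is thus uniformly ergodic, and $X$ is small for it. However, the constant action $u$ never visits $u$ after time $0$. A regeneration law would have to vanish at all three states, so no regeneration rule exists.

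**Example 11 (Hidden actions and $m=2$).** Let $U^2=\{0,1\}$ and $x_t=(z_{t-1},z_t,i_t)\in[0,1)^2\times\{0,1\}$. Each new $z_t$ is uniform, and $i_{t+1}$ is the bit $u^2_t$, flipped independently with probability $\frac14$. Assumption 2 holds with $m=2$, $\delta=\frac12$ and uniform $\nu$. We claim that, for every blind rule that stops almost surely under all policies and every law $\mu$,
$$\sup_{\text{policies}}\ \sup_A\big(\mathbb P(x_\tau\in A)-\mu(A)\big)\ge\tfrac14 .$$

Let $f:[0,1)\to\{0,1\}$ take independent fair values on the dyadic intervals of length $2^{-j}$. Consider the policy $u^2_t=f(z_t)$ and the set $A_f:=\{(z,z',i):i=f(z)\}$. The average of $\mu(A_f)$ over $f$ is $\frac12$. For $t\ge1$, we have $x_t\in A_f$ exactly when the last bit was not flipped.

Fix $n$. With probability tending to one as $j\to\infty$, the points $z_0,\dots,z_{n-1}$ fall in distinct intervals. So the law of the states and flips up to time $n$, averaged over $f$, converges in total variation to their law $\mathbb P_0$ under the uniformly random policy. Under $\mathbb P_0$ the flips are independent of the states, and hence of $\tau$. The average of $\mathbb P(\tau\le n,\,x_\tau\in A_f)$ therefore tends to $\frac34\mathbb P_0(\tau\le n)$. Letting $n\to\infty$ proves the claim.

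Thus Theorem 5 regenerates this chain exactly, while no blind rule does so even approximately.

**Example 12 (Infinitely many hidden actions).** Let $x_{t+1}$ be Gaussian with unit variance and mean $u^2_t\in U^2:=\{1,\frac12,\frac13,\dots\}$. The one-step minorization holds, so Theorem 6 applies to every finite subset of $U^2$. Suppose that a blind rule regenerates with law $\mu$ for all of $U^2$.

Choose $n$ with $\mathbb P(\tau=n)>0$ under the constant action $1$. Let Player 2 play a fixed sequence $\mathbf u\in(U^2)^n$, followed by $1$ forever. The conditional law $\mu_{\mathbf x}$ of $x_\tau$ given $\mathbf x=(x_1,\dots,x_n)$ does not depend on $\mathbf u$.

For each Borel $A$, the mean of $\mu_{\mathbf x}(A)$ under the standard Gaussian centred at $\mathbf u$ is an entire function of $\mathbf u$. It equals $\mu(A)$ on $(U^2)^n$, and hence everywhere, by the identity theorem in each coordinate. The Gaussian location family is complete, so $\mu_{\mathbf x}=\mu$ for almost every $\mathbf x$. But $\mu_{\mathbf x}$ has an atom at $x_n$ for a set of $\mathbf x$ of positive measure, whereas $\mu$ has only countably many atoms. This is a contradiction.

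## 8. Conclusions

A common minorization for stationary policies is enough to mark exactly i.i.d. states on a trajectory driven by any adaptive adversary. With a one-step minorization that charges $C$ and finitely many actions, the marks can be placed without seeing the adversary's actions. Updating the scalarization at these marks leaves only the errors of the actor and of the policy class.

The rules use the transition kernel, the constants of the blind rule may be very large, and the accuracy of the actor is assumed rather than proved. We have not settled whether blind regeneration is possible for every $m$ when all transitions have densities with respect to one measure, a condition that excludes Example 11.
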